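# The worst case of Breiman's theorem for conditionally dependent random vectors and its applications to risk theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far Breiman's theorem for a conditionally dependent random vector $(X,Y)$ can be extended. Let $X$ have a regularly varying tail $\overline F$ with index $-\alpha\le0$. Let $Y>0$ have a tail $o(\overline F)$, and let $\mathrm EY^\alpha s(Y)<\infty$, where $s$ is the dependence function. For every $F$ and every shape of $s$, we give an explicit function $\Lambda$ such that the relative error in Breiman's formula is $o(\Lambda)$. When $\Lambda$ is unbounded, we construct vectors showing that this order is best possible. The formula holds for all such vectors with marginal $F$ if and only if either $x^\alpha\overline F(x)$ is almost increasing, or the product of two independent copies of $X^+$ has a tail $O(\overline F)$.

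We then study ruin probabilities at horizons $n\ge2$, assuming $\mathrm EY^\alpha<\infty$, and assuming $\alpha>0$ and $\mathrm EY^\alpha<1$ for the infinite horizon. The same alternative is necessary and sufficient for the usual estimates to hold for all such vectors, however fast $s$ decays. Hence two ruin theorems of Cui and Wang need a further hypothesis. If $\overline F(x)\sim x^{-\alpha}(\log x)^{-\beta}$ with $\alpha>0$ and $0<\beta<1$, these ruin probabilities are $o(x^{-\alpha}(\log x)^{-\beta^2})$, and this bound cannot be improved.

**Keywords:** Breiman's theorem; conditional dependence; regular variation; lower bound; ruin probability.

## 1. Introduction

Breiman's theorem reduces the tail of a product to the tail of its heavier factor. Many ruin estimates under stochastic discounting rest on it, so it is useful to know exactly where it stops being true.

Throughout, $X$ has distribution $F$ on $(-\infty,\infty)$, $Y$ has distribution $G$ on $(0,\infty)$, and $Z=XY$ has distribution $H$. We write $\overline F=1-F$ and $x^+=\max\{x,0\}$. Unspecified limits are taken as $x\to\infty$. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The letters $c$ and $C$ denote positive constants.

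For $\alpha\ge0$, we write $F\in\mathscr R_{-\alpha}$ if
$$L(x)=x^\alpha\overline F(x),\qquad x\ge1,$$
is positive and slowly varying. We use the uniform convergence theorem and Potter's bounds, which are Theorems 1.2.1 and 1.5.6 of Bingham et al. [1].

Two further properties of $F$ will be central. With $X_1,X_2$ independent copies of $X$, they are
$$\sup_{1\le z\le x<\infty}L(z)/L(x)<\infty,\tag{A}$$
$$\mathrm P(X_1^+X_2^+>x)=O\big(\overline F(x)\big).\tag{B}$$
Property (A) says that $L$ is almost increasing. Property (B) says that $\log\max\{X,1\}$ is O-subexponential; see Klüppelberg [12] and Shimura and Watanabe [16].

The classical result is due to Breiman [2] and Cline and Samorodnitsky [3].

**Theorem 1.A.** *If $X$ and $Y$ are independent, $F\in\mathscr R_{-\alpha}$, and $\mathrm EY^{\alpha+\varepsilon}<\infty$ for some $\varepsilon>0$, then $\overline H(x)\sim\mathrm EY^\alpha\,\overline F(x)$.*

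Denisov and Zwart [7] removed the $\varepsilon$.

**Theorem 1.B.** *The conclusion of Theorem 1.A holds if $X$ and $Y$ are independent, $F\in\mathscr R_{-\alpha}$ satisfies (A), $\mathrm EY^\alpha<\infty$ and $\overline G=o(\overline F)$.*

They gave three other sufficient conditions. One asks, in essence, that $L(e^t)$ be a subexponential density, which implies (B). The other two restrict $\overline G$ further. They also showed that the formula can fail without additional conditions. Their work is the closest predecessor of this paper.

These conditions were applied to randomly weighted sums by Hazra and Maulik [11], and to Sarmanov dependence by Yang and Wang [17] and Maulik and Podder [13]. Recently, Gao et al. [9] obtained further sufficient conditions, including some for $\mathrm EY^\alpha=\infty$. Cui and Wang [4] worked with the following dependence structure.

**Definition 1.1.** The vector $(X,Y)$ is *conditionally dependent* (CD) if, for some positive measurable function $s$ and some regular conditional distribution,
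$$\lim\ \sup_{y>0}\left|\frac{\mathrm P(X>x\mid Y=y)}{\overline F(x)s(y)}-1\right|=0.\tag{1.1}$$

In [4], the conditional probability is a limit over the intervals $[y,y+t)$. By differentiation of measures, a vector that is CD in that sense is CD in ours. In all our counterexamples, $Y$ takes finitely many values in each bounded interval, so the two definitions agree there.

**Theorem 1.C** ([4], Theorem 2.1). *Let $(X,Y)$ be CD, with $F\in\mathscr R_{-\alpha}$ and $\overline G=o(\overline F)$. Then*
$$\overline H(x)\sim\kappa\overline F(x),\qquad\text{where }\kappa=\mathrm EY^\alpha s(Y),\tag{1.2}$$
*in each of the following cases:*

*(i) $\mathrm EY^{\alpha+\varepsilon}s(Y)<\infty$ for some $\varepsilon>0$;*

*(ii) $\kappa<\infty$ and $\limsup\sup_{1\le y\le xg(x)}L(x/y)/L(x)<\infty$, for some $g\downarrow0$ with $xg(x)\uparrow\infty$ and $\overline G(xg(x))=o(\overline F(x))$.*

The novelty of Theorem 1.C is that a decaying $s$ relaxes the moment condition on $Y$. This suggests three questions, under the sole assumptions $\kappa<\infty$ and $\overline G=o(\overline F)$. For which $F$ and $s$ is (1.2) guaranteed? How large can the error be otherwise? Does the benefit of a decaying $s$ pass to ruin probabilities?

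In Section 2, we answer the first two questions for every $F\in\mathscr R_{-\alpha}$ and every shape of $s$. We also prove that (1.2) holds for all these vectors exactly when (A) or (B) holds. To our knowledge, the necessity of this alternative and the exact order of the error are new even for independent factors.

In Section 3, we answer the third question in the negative. From the second period on, the range of validity does not depend on $s$. For $\alpha>0$, we also find the worst order of the ruin probability under a doubling condition on $L$, and we show that the classical constants remain correct as lower limits for every $L$.

## 2. The worst case of Breiman's theorem

### 2.1. Concepts, properties and an example

Fix $F\in\mathscr R_{-\alpha}$ with $\alpha\ge0$. Relation (1.1) implies that $s$ is bounded, that $\mathrm Es(Y)=1$, and that
$$\mathrm P(X>z\mid Y=y)\le C\overline F(z)\qquad\text{for all }z\ge0,\ y>0.\tag{2.1}$$
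Since the normalization of $s$ depends on $G$, we prescribe only its shape.

**Definition 2.1.** A *weight* is a measurable function $w:(0,\infty)\to(0,1]$. The class $\mathscr C(F,w)$ consists of the CD vectors with first marginal $F$ such that
$$s=w/\mathrm Ew(Y),\qquad\overline G=o(\overline F),\qquad\mathrm EY^\alpha w(Y)<\infty.$$

Every CD vector with first marginal $F$, $\overline G=o(\overline F)$ and $\kappa<\infty$ lies in one of these classes: take $w=s/\sup s$.

**Definition 2.2.** For $x,y\ge1$ and $\lambda\ge2$, put
$$f_{x,\lambda}(y)=w(y)\big(\overline F(x/y)-\lambda y^\alpha\overline F(x)\big)^+,\qquad f^*_{x,\lambda}(z)=\sup_{1\le y\le z}f_{x,\lambda}(y),$$
with $f^*_{x,\lambda}(z)=0$ for $z<1$. Define
$$\Phi_w(x,\lambda)=\frac{\mathrm Ef^*_{x,\lambda}(X)}{\overline F(x)},\qquad\Lambda_w(x)=\inf_{\lambda\ge2}\big\{\lambda+\Phi_w(x,\lambda)\big\}.\tag{2.2}$$

The function $\Lambda_w$ depends only on $F$ and $w$. We write $\Lambda_1$ when $w\equiv1$. Clearly $2\le\Lambda_w\le\Lambda_1\le2+1/\overline F$.

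We first show that every weight can be realized with any marginals.

**Proposition 2.1.** *For every $G$ and every weight $w$, there is a CD vector with marginals $F$ and $G$ and with $s=w/\mathrm Ew(Y)$ such that*
$$\inf_{y>0}\mathrm P(X>1\mid Y=y)>0.\tag{2.3}$$
*It has a Sarmanov distribution, and its components are independent if $w\equiv1$.*

*Proof.* Choose $a>1$ with $F(a)>F(1)$ and $\overline F(a)\sup s\le1/2$. Let $\phi(x)=1$ for $x>a$, and $\phi(x)=-\overline F(a)/F(a)$ for $x\le a$. Consider the Sarmanov density
$$1+\phi(x)\big(s(y)-1\big)$$
with respect to $F\times G$. It equals $s(y)$ for $x>a$, and $(1-s(y)\overline F(a))/F(a)\ge1/2$ for $x\le a$. It integrates to one in each variable, so the marginals are $F$ and $G$.

Moreover, $\mathrm P(X>x\mid Y=y)=s(y)\overline F(x)$ for $x\ge a$, and $\mathrm P(X>1\mid Y=y)\ge(F(a)-F(1))/2$. $\square$

Next we compute $\Lambda_w$ in regular cases. Let $I_k=[2^k,2^{k+1})$ for $k\ge0$. A function $u$ has the *doubling profile* $(u_k)$ if this sequence is positive and nonincreasing, $\sup_ku_k/u_{2k+1}<\infty$, and $u(y)\asymp u_k$ uniformly in $k$ and $y\in I_k$.

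**Proposition 2.2.** *Let $\alpha>0$, and let $L$ and $w$ have doubling profiles $(\ell_k)$ and $(w_k)$. Then, uniformly for $x\in I_k$,*
$$\Lambda_w(x)\asymp1+w_k\sum_{0\le i\le N_k}\ell_i,\qquad\text{where }N_k=\min\Big\{\frac k2,\frac1{w_k\ell_k}\Big\}.\tag{2.4}$$

*Proof.* Let $x\in I_k$ with $k$ large, and let $y\in I_j$ with $j\le k$. Then
$$\overline F(x/y)\asymp2^{-\alpha(k-j)}\ell_{k-j},\qquad y^\alpha\overline F(x)\asymp2^{-\alpha(k-j)}\ell_k.$$
Hence
$$C^{-1}w_j(\ell_{k-j}-C\lambda\ell_k)^+\le2^{\alpha(k-j)}f_{x,\lambda}(y)\le Cw_j(\ell_{k-j}-\lambda\ell_k/C)^+.$$
For $j<k/2$, the right side vanishes once $\lambda$ exceeds a constant $\lambda_0\ge2$. For $j\ge k/2$, we have $w_j\ell_j\asymp w_k\ell_k$. Since $\alpha>0$, we also have $\mathrm P(X\in I_j)\asymp\mathrm P(X\ge2^j)\asymp2^{-\alpha j}\ell_j$ for large $j$.

Now use
$$\sum_{j\le k}f_{x,\lambda}(2^j)\mathbf 1_{\{z\in I_j\}}\le f^*_{x,\lambda}(z)\le\sum_{j\le k}\mathbf 1_{\{z\ge2^j\}}\sup_{I_j}f_{x,\lambda}+\mathbf 1_{\{z\ge2^{k+1}\}}.$$
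Taking expectations and enlarging $C$, we get
$$\Phi_w(x,\lambda)\ge C^{-1}w_k\sum_{i\le k/2}(\ell_i-C\lambda\ell_k)^+\qquad(\lambda\ge2),\tag{2.5}$$
$$\Phi_w(x,\lambda)\le C+Cw_k\sum_{i\le k/2}(\ell_i-\lambda\ell_k/C)^+\qquad(\lambda\ge\lambda_0).\tag{2.6}$$

Put $R=w_k\sum_{i\le N_k}\ell_i$. By (2.5), $\Phi_w(x,\lambda)\ge R/C-\lambda(1+w_0\ell_0)$. This gives the lower bound in (2.4).

If $N_k=k/2$, the upper bound follows from (2.6) with $\lambda=\lambda_0$. Otherwise, let $m=\lfloor N_k\rfloor$ and $\lambda=\lambda_0+C\ell_m/\ell_k$. The terms with $i\ge m$ in (2.6) vanish, and $\ell_m/\ell_k=N_kw_k\ell_m\le R$. Thus $\Lambda_w(x)=O(1+R)$. $\square$

**Example 2.1.** Let $\alpha>0$ and $\beta,\gamma\ge0$. Suppose that $L(x)\sim(\log x)^{-\beta}$ and $w(y)=(1+\log^+y)^{-\gamma}$. Then $N_k\asymp k^{\min\{1,\beta+\gamma\}}$, and (2.4) gives
$$\Lambda_w(x)\asymp\begin{cases}(\log x)^{\beta(1-\beta-\gamma)},&\beta+\gamma<1,\\ \log\log x,&\beta=1,\ \gamma=0,\\ 1,&\text{otherwise.}\end{cases}\tag{2.7}$$

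### 2.2. The exact order of the error

**Theorem 2.1.** *Let $F\in\mathscr R_{-\alpha}$ with $\alpha\ge0$, and let $w$ be a weight.*

*(i) Every vector in $\mathscr C(F,w)$ satisfies*
$$\overline H(x)/\overline F(x)=\kappa+o\big(\Lambda_w(x)\big).$$

*(ii) Let $r(x)\ge1$ be any function with $\limsup\Lambda_w(x)/r(x)=\infty$. Then $\mathscr C(F,w)$ contains a Sarmanov vector with*
$$\limsup\frac{\overline H(x)}{r(x)\overline F(x)}=\infty.$$

*In particular, (1.2) holds throughout $\mathscr C(F,w)$ if and only if $\Lambda_w$ is bounded.*

For a measure $\nu$ on $(0,\infty)$, write $\overline\nu(x)=\nu(x,\infty)$ and
$$J_w^\nu(x)=\int\overline F(x/y)w(y)\,\nu(dy).$$
We need the following comparison, which follows by integrating over the level sets of $h$. If $\overline\nu\le\varepsilon\overline F$ on $[0,\infty)$, then
$$\int h\,d\nu\le\varepsilon\,\mathrm Eh(X)\qquad\text{for every nondecreasing }h\ge0.\tag{2.8}$$

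**Lemma 2.1.** *If $\nu$ is finite, $\overline\nu=o(\overline F)$ and $\int y^\alpha w\,d\nu<\infty$, then*
$$J_w^\nu(x)/\overline F(x)=\int y^\alpha w\,d\nu+o\big(\Lambda_w(x)\big).$$

*Proof.* Fix $m\ge1$. By dominated convergence, the contribution of $(0,m]$ to the left side tends to $\int_{(0,m]}y^\alpha w\,d\nu$. Put
$$\delta_m=\int_{(m,\infty)}y^\alpha w\,d\nu,\qquad\varepsilon_m=\sup_{z\ge m}\overline\nu(z)/\overline F(z).$$
For $y\ge1$, we have
$$w(y)\overline F(x/y)\le\lambda y^\alpha w(y)\overline F(x)+f^*_{x,\lambda}(y).$$
Apply (2.8) to the restriction of $\nu$ to $(m,\infty)$. The contribution of this interval is then at most $\lambda\delta_m+\varepsilon_m\Phi_w(x,\lambda)$. Minimizing over $\lambda$ bounds it by $\max\{\delta_m,\varepsilon_m\}\Lambda_w(x)$. Since $\Lambda_w\ge2$, letting $m\to\infty$ completes the proof. $\square$

For the converse, we choose an extremal measure at each of a sequence of scales and add these measures by a gliding hump argument.

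**Lemma 2.2.** *Let $r$ be as in Theorem 2.1(ii). There is a distribution $G$, taking finitely many values in each bounded interval, such that*
$$\overline G=o(\overline F),\qquad\int y^\alpha w\,dG<\infty,\qquad\limsup\frac{J_w^G(x)}{r(x)\overline F(x)}=\infty.$$
*If $\alpha>0$, we can arrange that $\int y^\alpha w\,dG<1$.*

*Proof.* Choose $x_j\uparrow\infty$ such that, with $\lambda_j=4^jr(x_j)$,
$$\Lambda_w(x_j)>2\lambda_j,\qquad\overline F(x_j/y)\le2y^\alpha\overline F(x_j)\quad(1\le y\le j).$$
The second requirement can be met by the uniform convergence theorem. Write $f_j=f_{x_j,\lambda_j}$. Then $f_j=0$ on $[1,j]$, and $\mathrm Ef_j^*(X)>\lambda_j\overline F(x_j)$.

The supremum defining $f_j^*$ can be taken over one countable subset of $\{f_j>0\}$. Indeed, for each rational $q\ge0$ with $\{f_j>q\}$ nonempty, include the least point of this set if there is one. Otherwise, include a sequence in it that decreases to its infimum.

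By monotone convergence, there is therefore a finite set $D_j\subset\{f_j>0\}\subset(j,\infty)$ with
$$\mathrm E\max\{f_j(y):y\in D_j,\ y\le X\}>\lambda_j\overline F(x_j),$$
where an empty maximum is zero. Let $\eta_j$ be the least maximizer, and put $\eta_j=0$ if there is none. Let $\nu_j$ be the law of $\eta_j$ restricted to $D_j$.

Since $\eta_j\le X^+$, we have $\overline{\nu_j}\le\overline F$ on $[0,\infty)$. Put $a_j=\int y^\alpha w\,d\nu_j<\infty$. Because $f_j>0$ on $D_j$,
$$J_w^{\nu_j}(x_j)=\int f_j\,d\nu_j+\lambda_ja_j\overline F(x_j)>\lambda_j(1+a_j)\overline F(x_j).$$

Now set
$$\nu=\sum_{j\ge1}\frac{2^{-j-2}}{1+a_j}\,\nu_j.$$
Both its mass and $\int y^\alpha w\,d\nu$ are at most $1/4$. Furthermore,
$$\frac{\overline\nu(x)}{\overline F(x)}\le\sum_{j:\,\max D_j>x}2^{-j}\to0,\qquad J_w^\nu(x_j)\ge2^{j-2}r(x_j)\overline F(x_j).$$
To obtain $G$, put the missing mass at one point $b\in(0,1)$. If $\alpha>0$, take $b^\alpha\le1/2$. $\square$

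*Proof of Theorem 2.1.* Consider a vector in $\mathscr C(F,w)$, and put $J=J_w^G/\mathrm Ew(Y)$. Given $\varepsilon>0$, choose $a>0$ such that the supremum in (1.1) is at most $\varepsilon$ on $[a,\infty)$. Splitting at $Y=x/a$ gives
$$|\overline H(x)-J(x)|\le\varepsilon J(x)+C\overline G(x/a).$$
The last term is $o(\overline F(x))$, while Fatou's lemma gives $\liminf J/\overline F\ge\kappa>0$. Therefore
$$\overline H\sim J,\qquad\liminf\overline H/\overline F\ge\kappa.\tag{2.9}$$

Part (i) now follows from Lemma 2.1. For (ii), take $G$ from Lemma 2.2, couple it with $F$ by Proposition 2.1, and use (2.9). The final assertion follows from (i) and from (ii) with $r\equiv1$. $\square$

**Remark 2.1.** (i) In Example 2.1 with $\beta>0$ and $\beta+\gamma<1$, the theorem gives the optimal bound
$$\overline H(x)=o\big(x^{-\alpha}(\log x)^{-\beta(\beta+\gamma)}\big).$$
The threshold $\gamma=1-\beta$ agrees with the truncated moment condition of [7], applied to $s(y)G(dy)$. The theorem also gives the exact rate below that threshold.

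(ii) Neither standing assumption can be dropped. If $\kappa=\infty$, Fatou's lemma gives $\overline H/\overline F\to\infty$. Next, for any $G$, the vector of Proposition 2.1 satisfies
$$\overline H(x)\ge\mathrm P(XY>x,\,Y\le m)+c\,\overline G(x),\qquad x\ge m.$$
Hence $\limsup\overline H/\overline F\ge\kappa+c\limsup\overline G/\overline F$, and (1.2) forces $\overline G=o(\overline F)$ for this vector.

### 2.3. A dichotomy

**Theorem 2.2.** *For $F\in\mathscr R_{-\alpha}$ with $\alpha\ge0$, the following are equivalent.*

*(i) Relation (1.2) holds for every CD vector with first marginal $F$, $\overline G=o(\overline F)$ and $\kappa<\infty$.*

*(ii) Relation (1.2) holds for every such vector with independent components.*

*(iii) $\Lambda_1$ is bounded.*

*(iv) Either (A) or (B) holds.*

*More precisely, (iii) is equivalent to (A) when $\mathrm E(X^+)^\alpha=\infty$, and to (B) when $\mathrm E(X^+)^\alpha<\infty$.*

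*Proof.* The equivalence of (i), (ii) and (iii) follows from Theorem 2.1, since $\Lambda_w\le\Lambda_1$ and the construction gives independent components for $w\equiv1$. From now on, $w\equiv1$.

Suppose that (A) holds, with supremum $C_0$. For $1\le y\le x$, we have $\overline F(x/y)\le C_0y^\alpha\overline F(x)$. For $y>x$, we have $y^\alpha\overline F(x)\ge L(x)\ge L(1)/C_0$. Thus $f_{x,\lambda}\equiv0$ for a fixed large $\lambda$, which gives (iii).

If (B) holds, then (iii) follows from $f^*_{x,2}(X)\le\overline F(x/X)\mathbf 1_{\{X\ge1\}}$.

Conversely, assume (iii). Since $\Phi_1$ is nonincreasing in $\lambda$, there is a single $\lambda\ge2$ with
$$\mathrm Ef^*_{x,\lambda}(X)\le\lambda\overline F(x)\qquad\text{for all }x\ge1.\tag{2.10}$$

*Case 1: $\mathrm E(X^+)^\alpha<\infty$.* This includes $\alpha=0$. For $X\ge1$, we have $\overline F(x/X)\le f^*_{x,\lambda}(X)+\lambda X^\alpha\overline F(x)$. Hence
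$$\mathrm P(X_1^+X_2^+>x)\le\big(1+\lambda+\lambda\mathrm E(X^+)^\alpha\big)\overline F(x),$$
which is (B).

*Case 2: $\mathrm E(X^+)^\alpha=\infty$.* Then $\alpha>0$. We first show that $\inf L>0$. Otherwise, $L(x_k)\to0$ along some sequence $x_k\to\infty$.

Fix $N$. On the event $\{2^{-i}x<X\le2^{1-i}x\}$, we have $f^*_{x,\lambda}(X)\ge f_{x,\lambda}(2^{-i}x)$. So, for $x\ge2^N$, (2.10) gives
$$\sum_{i=1}^N\big(\overline F(2^i)-\lambda2^{-i\alpha}L(x)\big)^+\,\frac{\mathrm P(2^{-i}x<X\le2^{1-i}x)}{\overline F(x)}\le\lambda.$$
Letting $x=x_k\to\infty$, we obtain
$$(1-2^{-\alpha})\sum_{i=1}^N2^{i\alpha}\overline F(2^i)\le\lambda.$$
Since $N$ is arbitrary, this implies $\mathrm E(X^+)^\alpha<\infty$, a contradiction. Thus $c_0=\inf L>0$.

Now let $1\le z\le x$. By (2.10), $f_{x,\lambda}(x/z)\overline F(x/z)\le\lambda\overline F(x)$, that is,
$$\big(L(z)-\lambda L(x)\big)^+L(x/z)\le\lambda L(x).$$
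Therefore $L(z)\le\lambda(1+1/c_0)L(x)$, which is (A). $\square$

The sufficiency of (A) for independent factors is Theorem 1.B. The sufficiency of (B) is a standard type of estimate for O-subexponential tails. The point of Theorem 2.2 is that there is no third possibility.

The next example shows that (B) goes beyond subexponential densities, and that its boundary is delicate.

**Example 2.2.** Let $\alpha>0$ and $0<\theta\le1$. Let $d(t)$ be the distance from $t$ to $\{1,2,4,8,\dots\}$, and put
$$D(t)=d(t)+\big(\log(e+t)\big)^\theta,\qquad\ell(t)=(1+t)^{-3}D(t).$$
The function $D$ is $2$-Lipschitz and tends to infinity, so $(\log\ell)'\to0$. Hence some $F\in\mathscr R_{-\alpha}$ has $L(e^t)=\ell(t)$ for large $t$. Property (A) fails because $\ell\to0$.

Splitting the range of $\log X_1$ into unit intervals shows that (B) is equivalent to the boundedness of
$$Q(t)=\int_0^{t/2}\frac{\ell(u)\ell(t-u)}{\ell(t)}\,du.$$
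The function $\ell$ is integrable, and $\int_{2^i}^{2^{i+1}}u\ell(u)\,du\asymp1$. For $u\le t/2$, we have $\ell(t-u)/\ell(t)\le8(1+2u/D(t))$. Therefore $Q(t)=O((\log t)^{1-\theta})$.

For $t=2^k$ and $\sqrt t\le u\le t/4$, we have $\ell(t-u)/\ell(t)\ge u/D(t)$. This range alone contributes at least $c(\log t)^{1-\theta}$ to $Q(t)$.

Thus Theorem 2.2(i) holds for $\theta=1$ and fails for every $\theta<1$. For $\theta=1$, the middle range does not become negligible, so $\ell$ is not proportional to a subexponential density.

## 3. Applications to risk theory

We use the discrete-time model of Nyrhinen [14]. The pairs $(X_i,Y_i)$ of net losses and discount factors are independent copies of $(X,Y)$. Put $Z_i=X_iY_i$, $\Pi_i=Y_1\cdots Y_i$ and $S_k=\sum_{i\le k}X_i\Pi_i$, with $S_0=0$. For $x\ge0$ and $1\le n\le\infty$, the ruin probability is
$$\psi_n(x)=\mathrm P(M_n>x),\qquad\text{where }M_n=\sup_{0\le k\le n}S_k.$$
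With $\rho=\mathrm EY^\alpha$ and $c_n=\sum_{0\le i<n}\rho^i$, the usual estimate is
$$\psi_n(x)\sim c_n\kappa\overline F(x).\tag{3.1}$$

We call the horizon $n$ *admissible* if $c_n<\infty$. This means $\rho<\infty$ when $2\le n<\infty$, and $\rho<1$ when $n=\infty$.

Estimates of this form go back to the Grincevičius–Grey theorem [10]. Regimes in which $Y$ also shapes the tail are studied in [5, 6]. For Sarmanov vectors, (3.1) is proved in [13, 17]. At the infinite horizon, those papers use a higher moment or an additional uniform integrability condition. For CD vectors, the April 2024 version of [4] contains the following assertion in its Theorems 3.1 and 3.2.

**Statement 3.A.** *Relation (3.1) holds for finite $n$ under the conditions of Theorem 1.C, and for $n=\infty$ in case (i) of that theorem.*

We shall see that this can fail even when $\rho<1$.

For bounded measurable $u\ge0$ on $[0,\infty)$, define
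$$Tu(x)=\mathrm E\big[u(x/Y-X);\,XY\le x\big].$$
Conditioning on the first period gives $\psi_{n+1}=\overline H+T\psi_n$. Hence
$$\psi_n=\sum_{0\le i<n}T^i\overline H,\qquad\psi_\infty=\psi_m+T^m\psi_\infty\quad(m<\infty).\tag{3.2}$$
For any $V\in\mathscr R_{-\alpha}$, we have $\overline V(x/Y-X)/\overline V(x)\to Y^\alpha$ almost surely. Fatou's lemma therefore gives
$$\liminf u/\overline V\ge a\ge0\quad\Longrightarrow\quad\liminf Tu/\overline V\ge a\rho.\tag{3.3}$$
Together with (2.9), this shows that every vector in $\mathscr C(F,w)$ satisfies
$$\liminf\psi_n/\overline F\ge c_n\kappa.\tag{3.4}$$
In particular, admissibility is necessary for $\psi_n=O(\overline F)$.

Our first result says that two periods decide all horizons. It allows any dependence between $X$ and $Y$.

**Theorem 3.1.** *Let $H\in\mathscr R_{-\alpha}$ with $\alpha\ge0$, and let $\rho<\infty$. If $\psi_n\sim c_n\overline H$ for one admissible $n\ge2$, then this holds for every admissible $n$. If moreover $\rho<1$, it holds uniformly in $1\le n\le\infty$.*

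*Proof.* By (3.3), $\liminf T^i\overline H/\overline H\ge\rho^i$ for every $i$. The hypothesis and (3.2) therefore force $T\overline H\sim\rho\overline H$.

Let $u\ge0$ be bounded, with $u\sim a\overline H$ for some $a>0$. Then $u\le C\overline H$ on $[0,\infty)$. Applying (3.3) to both $u$ and $C\overline H-u$ gives $Tu\sim a\rho\overline H$. By induction, $T^i\overline H\sim\rho^i\overline H$. This settles all finite horizons.

Now let $\rho<q<1$. Choose $x_0$ such that $T\overline H\le q\overline H$ on $(x_0,\infty)$, and put
$$C=\max\{1/(1-q),\ 1/\overline H(x_0)\}.$$
We claim that $\psi_n\le C\overline H$ for all $n$. On $[0,x_0]$, this follows from $\psi_n\le1$. On $(x_0,\infty)$, it follows by induction from
$$\psi_{n+1}\le(1+Cq)\overline H\le C\overline H.$$
Thus $\psi_\infty\le C\overline H$, and (3.2) gives $\limsup\psi_\infty/\overline H\le c_m+C\rho^m$ for every $m$. Letting $m\to\infty$ proves the case $n=\infty$. Uniformity follows from $\psi_m\le\psi_n\le\psi_\infty$ for $n\ge m$. $\square$

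We can now give the exact range of (3.1). Note that the lower bound involves $\Lambda_1$, whatever the weight is.

**Theorem 3.2.** *Let $F\in\mathscr R_{-\alpha}$ with $\alpha\ge0$, and let $w$ be any weight.*

*(i) If (A) or (B) holds, then (3.1) holds for every vector in $\mathscr C(F,w)$ and every admissible horizon. It is uniform in $n$ when $\rho<1$.*

*(ii) Let $r(x)\ge1$ satisfy $\limsup\Lambda_1(x)/r(x)=\infty$. Then $\mathscr C(F,w)$ contains a Sarmanov vector with $\rho<\infty$, and with $\rho<1$ if $\alpha>0$, such that*
$$\limsup\frac{\psi_n(x)}{r(x)\overline F(x)}=\infty\qquad\text{for all }2\le n\le\infty.$$

*If neither (A) nor (B) holds, part (ii) applies with $r\equiv1$.*

*Proof.* (i) Theorem 2.2 gives $\overline H\sim\kappa\overline F$, which is the case $n=1$. Now let $\rho<\infty$.

Since $\overline H\asymp\overline F$ on $[0,\infty)$, the distribution $H$ also satisfies (A) or (B). Theorem 2.2, applied to the independent pair $(Z_2,Y_1)$, gives $\mathrm P(Y_1Z_2>x)\sim\rho\overline H(x)$.

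We have $M_2\le Z_1^++Y_1Z_2^+$. So, for $0<\delta<1/2$,
$$\psi_2(x)\le\overline H\big((1-\delta)x\big)+\mathrm P\big(Y_1Z_2>(1-\delta)x\big)+\mathrm P(Z_1>\delta x,\ Y_1Z_2>\delta x).$$
For each $m>0$, the last term is at most $\overline H(\delta x)\overline H(m)+\overline G(\delta x/m)$. Divide by $\overline H(x)$, and let $x\to\infty$, $m\to\infty$ and $\delta\downarrow0$, in this order. With (3.4), this gives $\psi_2\sim(1+\rho)\overline H$. Theorem 3.1 completes the proof.

(ii) Take $G$ from Lemma 2.2 *for the weight $1$*. Then $\rho$ is as required. Couple $F$ and $G$ by Proposition 2.1 *with the weight $w$*. The resulting vector belongs to $\mathscr C(F,w)$, because $w\le1$.

By (2.9), $\overline H\ge c\overline F$ on $[0,\infty)$. Hence (2.3) gives, for $n\ge2$,
$$\psi_n(x)\ge\mathrm P(X_1>1,\ Y_1Z_2>x)\ge c'\int\overline H(x/y)\,G(dy)\ge c''J_1^G(x).$$
The conclusion follows from Lemma 2.2. The last assertion follows from Theorem 2.2. $\square$

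**Remark 3.1.** Let $\alpha>0$, let $F$ satisfy neither (A) nor (B), and take $w(y)=e^{-y}$. The vector in Theorem 3.2(ii) has $\overline G=o(\overline F)$ and $\rho<1$. It also has $\mathrm EY^ps(Y)<\infty$ for every $p>0$. Yet $\psi_n/\overline F$ is unbounded for every $n\ge2$.

Thus Statement 3.A fails in case (i), for finite and infinite horizons alike. The induction in [4] multiplies by the independent factor $Y_1$, whose dependence function is $1$ rather than $s$. Theorem 1.C itself is not affected.

For $L$ with a doubling profile, the lower bound of Theorem 3.2 is sharp at all horizons. We do not claim this for arbitrary $L$.

**Theorem 3.3.** *Let $F\in\mathscr R_{-\alpha}$ with $\alpha>0$, and suppose that $L$ has a doubling profile. For every weight $w$, every vector in $\mathscr C(F,w)$ and every admissible $n\ge2$,*
$$\psi_n(x)/\overline F(x)=c_n\kappa+o\big(\Lambda_1(x)\big).$$

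*Proof.* By Proposition 2.2, $\Lambda_1$ is comparable to a nondecreasing function. If it is bounded, Theorems 2.2 and 3.2 apply. So assume that $\Lambda_1\to\infty$.

Let $\nu$ be the sum, over $1\le i\le n$, of the laws of $2i^2\Pi_i$. By admissibility,
$$\int y^\alpha\,d\nu=\sum_{i\le n}(2i^2)^\alpha\rho^i<\infty.$$
Since $\sum_i(2i^2)^{-1}<1$, inequality (2.1) gives
$$\psi_n(x)\le\sum_{i\le n}\mathrm P\big(X_i\Pi_i>x/(2i^2)\big)\le CJ_1^\nu(x).$$
For $y\le1\le x$, the profile gives $\overline F(x/y)\le Cy^\alpha\overline F(x)$. Hence the interval $(0,1]$ contributes $O(\overline F(x))$. The restriction of $\nu$ to $(1,\infty)$ is finite. By Lemma 2.1, it remains to prove that $\overline\nu=o(\overline F)$.

Put $\varepsilon(z)=\sup_{y\ge z}\overline G(y)/\overline F(y)$. This function is bounded on $[1,\infty)$ and tends to zero. By the doubling property, there is $p>0$ such that
$$L(v)\le Ci^pL(z)\qquad\text{whenever }z\ge1\text{ and }v\ge z^{1/i}.$$
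If $\Pi_i>z$, then one of its factors exceeds $z^{1/i}$. So, for $z\ge1$ and with $\Pi_0=1$,
$$\mathrm P(\Pi_i>z)\le i\,\mathrm E\,\overline G\big(\max\{z/\Pi_{i-1},\,z^{1/i}\}\big)\le Ci^{p+1}\rho^{i-1}\varepsilon(z^{1/i})\overline F(z).$$

For $2i^2\le x$, take $z=x/(2i^2)$. Potter's bounds give $\overline F(z)\le Ci^{2\alpha+2}\overline F(x)$. By dominated convergence, these terms contribute $o(\overline F(x))$ to $\overline\nu(x)$.

For large $x$, terms with $2i^2>x$ occur only if $n=\infty$, and then $\rho<1$. By Markov's inequality, their sum is at most $x^{-\alpha}\sum_{2i^2>x}(2i^2)^\alpha\rho^i=o(\overline F(x))$. $\square$

Combining Theorems 3.2 and 3.3 with (2.7), we obtain the following result.

**Corollary 3.1.** *Let $\overline F(x)\sim x^{-\alpha}(\log x)^{-\beta}$ with $\alpha>0$ and $0<\beta<1$, and let $w$ be any weight. Every vector in $\mathscr C(F,w)$ satisfies*
$$\psi_n(x)=o\big(x^{-\alpha}(\log x)^{-\beta^2}\big)$$
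*at every admissible $n\ge2$. Conversely, for each positive function $\delta(x)\to0$, some vector in $\mathscr C(F,w)$ with $\rho<1$ satisfies*
$$\limsup\frac{\psi_2(x)}{\delta(x)\,x^{-\alpha}(\log x)^{-\beta^2}}=\infty.$$
*For $\beta=1$, both statements hold with $(\log x)^{-\beta^2}$ replaced by $\log\log x/\log x$.*

Our lower bounds are attained along subsequences. The last theorem shows that this is unavoidable when $\alpha>0$. Its proof adapts the test function method for convolution tails of Rudin [15] and Foss and Korshunov [8].

**Theorem 3.4.** *Let $F\in\mathscr R_{-\alpha}$ with $\alpha>0$, and let $w$ be any weight. For every vector in $\mathscr C(F,w)$ and every admissible $n\ge1$,*
$$\liminf\psi_n(x)/\overline F(x)=c_n\kappa.$$

*Proof.* By (3.4), only the upper bound is needed.

*Step 1: test functions.* We construct continuous increasing functions $\varphi_j$ on $[0,\infty)$ such that
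$$\varphi_j(0)=0,\qquad\varphi_j(xy)\le\varphi_j(x)\varphi_j(y),\qquad\varphi_j(t)\le t^{\alpha+1}\quad(t\ge1).$$
With $K_j=\mathrm E\varphi_j(X^+)$ and $\rho_j=\mathrm E\varphi_j(Y)$, they will satisfy
$$\infty>K_j\to\infty,\qquad\rho_j=o(K_j),\qquad\rho_j\to\rho,\qquad\mathrm E\varphi_j(Y)s(Y)\to\kappa.\tag{3.5}$$
Let $\varepsilon(\cdot)$ be as in the previous proof. By (2.8), $\mathrm E[\varphi_j(Y);Y>m]\le\varepsilon(m)K_j$.

If $\mathrm E(X^+)^\alpha=\infty$, take $\varphi_j(x)=x^{\alpha j/(j+1)}$. Then $\rho_j\le m^{\alpha+1}+\varepsilon(m)K_j$ for every $m\ge1$. The remaining claims in (3.5) follow from monotone and dominated convergence.

If $\mathrm E(X^+)^\alpha<\infty$, then $\rho<\infty$. Take
$$\varphi_j(x)=x^\alpha\min\big\{\max\{x,1\}^{1/j},\,b_j\big\}.$$
Since $\mathrm E(X^+)^{\alpha+1/j}=\infty$, we can choose $b_j\ge1$ such that
$$K_j=\mathrm E(X^+)^\alpha+\big(\varepsilon(j)+1/j\big)^{-1/2}.$$
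Then
$$\mathrm E|\varphi_j(Y)-Y^\alpha|\le(j^{1/j}-1)\rho+\varepsilon(j)K_j\to0,$$
and (3.5) follows because $s$ is bounded.

*Step 2: one period.* Suppose that $\psi_n\ge a\overline F$ on $[m,\infty)$. Integration against $d\varphi_j$ gives $\mathrm E\varphi_j(M_n)\ge a(K_j-\varphi_j(m))$. It therefore suffices to prove
$$\limsup_j\mathrm E\varphi_j(M_n)/K_j\le c_n\kappa.\tag{3.6}$$

Put $A_j=\mathrm E\varphi_j(Z^+)$. Given $\delta>0$, split at a large level $X=m$. Submultiplicativity, (1.1) and (2.8) give
$$A_j\le\varphi_j(m)\rho_j+(1+\delta)K_j\,\mathrm E\varphi_j(Y)s(Y).$$
Thus $\limsup_jA_j/K_j\le\kappa$, which is (3.6) for $n=1$.

*Step 3: longer horizons.* Let $n\ge2$. The variable $M_n$ is finite almost surely. For $n=\infty$, this follows from $\mathrm EY^p<1$ and $\mathrm E(Z^+)^p<\infty$, with $p=\min\{1,\alpha/2\}$.

Put $q=(1+\delta)^{\alpha+1}$. Distinguishing whether $\min\{u,v\}\le\delta\max\{u,v\}$, we get
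$$\varphi_j(u+v)\le q\big(\varphi_j(u)+\varphi_j(v)+\delta^{-\alpha-1}\varphi_j(\min\{u,v\})\big).$$
For $k<n$, the variable $M_{k+1}$ is stochastically at most $Z^++YM_k$, where $M_k$ is independent of $(X,Y)$. For every $m>0$,
$$\mathrm E\varphi_j\big(\min\{Z^+,YM_k\}\big)\le\psi_n(m)A_j+\varphi_j(m)\rho_j=:B_j.$$
Hence
$$\mathrm E\varphi_j(M_{k+1})\le q\big(A_j+\delta^{-\alpha-1}B_j+\rho_j\,\mathrm E\varphi_j(M_k)\big).$$
Iterating from $M_0=0$, and using monotone convergence if $n=\infty$, we obtain
$$\mathrm E\varphi_j(M_n)\le q\big(A_j+\delta^{-\alpha-1}B_j\big)\sum_{0\le i<n}(q\rho_j)^i.$$
If $n=\infty$, take $\delta$ so small that $q\rho<1$. Divide by $K_j$, and let $j\to\infty$, $m\to\infty$ and $\delta\downarrow0$, in this order. This proves (3.6). $\square$

## References

[1] Bingham, N. H., Goldie, C. M. and Teugels, J. L., 1987. Regular Variation. Cambridge University Press, Cambridge.

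[2] Breiman, L., 1965. On some limit theorems similar to the arc-sin law. Theory Probab. Appl. 10, 323–331.

[3] Cline, D. B. H. and Samorodnitsky, G., 1994. Subexponentiality of the product of independent random variables. Stochastic Process. Appl. 49, 75–98.

[4] Cui, Z. and Wang, Y., 2024. A Breiman's theorem for conditional dependent random vector and its applications to risk theory. arXiv:2404.17404.

[5] Damek, E. and Dyszewski, P., 2017. Iterated random functions and regularly varying tails. arXiv:1706.03876.

[6] Damek, E. and Kołodziejek, B., 2017. Stochastic recursions: between Kesten's and Grincevičius–Grey's assumptions. arXiv:1701.02625.

[7] Denisov, D. and Zwart, B., 2007. On a theorem of Breiman and a class of random difference equations. J. Appl. Probab. 44, 1031–1046.

[8] Foss, S. and Korshunov, D., 2007. Lower limits and equivalences for convolution tails. Ann. Probab. 35, 366–383.

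[9] Gao, Q., Konstantinides, D. G., Passalidis, C. D., Wang, Y. and Xu, H., 2026. Asymptotics of randomly weighted sums without moment conditions of random weights. arXiv:2602.23112.

[10] Grey, D. R., 1994. Regular variation in the tail behaviour of solutions of random difference equations. Ann. Appl. Probab. 4, 169–183.

[11] Hazra, R. S. and Maulik, K., 2012. Tail behavior of randomly weighted sums. Adv. Appl. Probab. 44, 794–814.

[12] Klüppelberg, C., 1990. Asymptotic ordering of distribution functions and convolution semigroups. Semigroup Forum 40, 77–92.

[13] Maulik, K. and Podder, M., 2016. Ruin probabilities under Sarmanov dependence structure. arXiv:1601.04637.

[14] Nyrhinen, H., 1999. On the ruin probabilities in a general economic environment. Stochastic Process. Appl. 83, 319–330.

[15] Rudin, W., 1973. Limits of ratios of tails of measures. Ann. Probab. 1, 982–994.

[16] Shimura, T. and Watanabe, T., 2005. Infinite divisibility and generalized subexponentiality. Bernoulli 11, 445–469.

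[17] Yang, Y. and Wang, Y., 2013. Tail behavior of the product of two dependent random variables with applications to risk theory. Extremes 16, 55–74.
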